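# The Shortest Path Kernel Is Blind to Fixed Planted Subgraphs and to Weak Clusters in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the shortest path kernel can learn about a random graph of constant average degree $c>1$. We prove that planting any fixed subgraph in an Erdős–Rényi graph changes the distribution of its exact distance histogram by $o(1)$ in total variation. We apply this to the planted partition model with a fixed number $k$ of equal clusters and a fixed bias $0<\alpha<1$. If $k=2$ and $c\alpha^2<1$, or if $k$ is arbitrary and $c\alpha<1$, then every classifier based on the shortest path kernel has limiting accuracy $1/2$ against the Erdős–Rényi model. In the same ranges the generalized shortest path kernel, which also counts shortest paths, does better than guessing, and its limiting accuracy tends to 1 as $k$ grows.

## 1 Introduction

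A graph kernel reduces a graph to a list of features, and no classifier can recover what this reduction discards. The *shortest path* (SP) kernel of Borgwardt and Kriegel [3] keeps the number of node pairs at each distance. Hermansson, Johansson and Watanabe [7] proposed the *generalized shortest path* (GSP) kernel, which also records how many shortest paths join each pair. In their experiments it was better at telling Erdős–Rényi graphs from graphs with two planted clusters.

To explain this, they compared expected feature vectors at constant average degree. Their comparison assumes that paths appear independently for the SP kernel, and it is heuristic for the GSP kernel. They asked for guarantees, also with more clusters, that the SP vectors are similar while the GSP vectors differ. Expectations cannot give such a guarantee for classification. The SP vector has order $\log n$ strongly dependent integer entries, and a classifier may use any cancellation or congruence among them.

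Earlier work does not reach this precision. Kriege et al. [10] study the expressive power of kernels in the worst case. The distance between two random nodes and the diameter are well understood [6, 14], and Loomba and Jones [11] approximate distance distributions in block models. Mossel, Neeman and Sly [12] determined when the whole graph reveals two clusters, and Banks et al. [1] gave bounds for more clusters. The whole graph always allows a test that beats guessing, so these results do not show that any kernel is powerless.

In this paper we bound the total variation distance between exact SP vectors, for every fixed average degree $c>1$. Our main theorem says that the SP vector does not notice a planted copy of any fixed graph. We deduce that the SP kernel is asymptotically no better than guessing in two ranges of the cluster bias $\alpha$: for two clusters below the Kesten–Stigum threshold $c\alpha^2=1$, and for any fixed number of clusters when $c\alpha<1$. A short argument shows that one GSP feature beats guessing in both ranges, and is almost always right when there are many clusters. This answers the question of [7] in these ranges. To our knowledge, no such impossibility result for the exact distance histogram was known at constant degree.

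Sections 2–4 fix the notation, the kernels and the models. Section 5 contains the theorems and their proofs, and Sect. 6 discusses what remains open.

## 2 Preliminaries

Graphs have a node set $V$ of size $n$. The distance $d(u,v)$ is infinite between different components. We write $S_i(u)$ and $B_i(u)$ for the sets of nodes at distance exactly $i$ and at most $i$ from $u$.

Let $n_d$ be the number of unordered pairs at distance $d$, and let $n_{d,x}$ be the number of these that have exactly $x$ shortest paths. As in [7], $v_{\rm sp}=[n_d]_{d\ge1}$ is the *SPI feature vector* and $v_{\rm gsp}=[n_{d,x}]_{d,x\ge1}$ is the *GSPI feature vector*.

By $d_{\rm TV}(X,Y)$ we mean the total variation distance between the laws of $X$ and $Y$. For two equally likely classes with features $X$ and $Y$, the best possible accuracy is $\frac12+\frac12d_{\rm TV}(X,Y)$, whatever independent training data is available.

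Limits are taken as $n\to\infty$, and "whp" means with probability $1-o(1)$. The symbol $\Lambda$ denotes a constant power of $\log n$, and $\kappa$ a positive constant. Both may change between occurrences, except that a subscripted $\Lambda$ is fixed. We write $(n)_i$ for the falling factorial and $\langle y\rangle$ for the distance from $y$ to the nearest integer.

## 3 Shortest Path Kernel and Generalized Shortest Path Kernel

The SP kernel with base kernel $k_0$ is
$$K_{\rm SP}(G_1,G_2)=\sum_{d,d'}k_0(d,d')\,n_d(G_1)\,n_{d'}(G_2).$$
For every $k_0$, with or without normalization, a classifier built on this kernel is a function of $v_{\rm sp}$. Our negative results cover all such functions.

For the GSP kernel we only need its index version, the inner product of GSPI feature vectors. A threshold on one entry $n_{d,x}$ is a linear classifier for this kernel.

## 4 Random Graph Models

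Fix $c>1$ and put $p=c/n$. Throughout, $G$ is the Erdős–Rényi graph $G(n,p)$. A graph $F$ is *placed at random* if its nodes are mapped into $V$ by a uniform injection, independently of everything else. Then $G\cup F$ is $G$ with the edges of this copy added.

Fix $0<\alpha<1$ and $k\ge1$, and let $k$ divide $n$. To generate the *$k$-cluster graph* $G^{(k)}$, split $V$ uniformly into $k$ equal clusters. Join pairs independently, with probability $(1+(k-1)\alpha)p$ inside a cluster and $(1-\alpha)p$ between clusters. Thus $G^{(1)}=G$.

Changing the edge probabilities by $O(n^{-2})$ changes these laws by $o(1)$ in total variation, since the squared Hellinger distance is $O(1/n)$. Hence $k=2$ covers the model of [7].

Let $X_i$ be the number of cycles of length $i\ge3$. The usual factorial moment computation [1, 2, 12] shows that finitely many $X_i$ converge jointly, with all moments, to independent Poisson variables with means
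$$\frac{c^i}{2i}\bigl(1+(k-1)\alpha^i\bigr).\tag{1}$$
It applies to equal clusters because the labels of boundedly many nodes are asymptotically independent.

## 5 Analysis

We first compare the two kinds of feature vectors. The tools for the main theorem follow in Sects. 5.3–5.5.

### 5.1 Comparison of SPI Feature Vectors

**Theorem 1.** *Fix $c>1$ and a graph $F$, and place $F$ at random. Then*
$$d_{\rm TV}\bigl(v_{\rm sp}(G),\,v_{\rm sp}(G\cup F)\bigr)\to0 .$$

**Remark.** For example, $F$ may be a clique on 100 nodes, although whp $G$ has no clique on 4 nodes. The proof ends in Sect. 5.5 and has two parts. We show that the law of the feature vector is smooth enough to absorb errors somewhat smaller than the effect of $F$. We then write the effect of $F$, up to such an error, as a signed sum of effects of planted trees, and show that each of these is undetectable.

**Theorem 2.** *Fix $c>1$, $k\ge2$ and $0<\alpha<1$. Suppose that (a) $k=2$ and $c\alpha^2<1$, or (b) $c\alpha<1$. Then*
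$$d_{\rm TV}\bigl(v_{\rm sp}(G),\,v_{\rm sp}(G^{(k)})\bigr)\to0 .$$

*Proof.* Let $\mathcal A$ be any set of vectors, depending on $n$, and put
$$\varphi(g)=\mathbf 1[v_{\rm sp}(g)\in\mathcal A]-\Pr[v_{\rm sp}(G)\in\mathcal A].$$
We must show that $\mathbb E\varphi(G^{(k)})\to0$.

If $N_F$ counts copies of $F$, then $G\cup F$ has density $N_F/\mathbb EN_F$ with respect to $G$. When $F$ is a disjoint union of cycles, $\mathbb EN_F$ is bounded, so Theorem 1 gives $\mathbb E[N_F\varphi(G)]\to0$. A fixed polynomial $\Pi$ in the cycle counts is a linear combination of such $N_F$, up to $o(1)$ in $L^1$, because overlapping cycles have more edges than nodes. Thus $\mathbb E[\Pi\varphi(G)]\to0$. It suffices to approximate the likelihood ratio in $L^1$ by such polynomials, as in small subgraph conditioning [8].

(a) We adapt the second moment computation of [12] to equal clusters. Let $\mathcal L$ be the likelihood ratio and $\beta=c\alpha^2$. Let $\sigma,\sigma'$ be independent uniform balanced sign vectors, and put $R=\sum_u\sigma_u\sigma'_u$. Then
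$$\mathbb E\mathcal L^2=\mathbb E\prod_{u<v}\Bigl(1+\frac{\beta\,\sigma_u\sigma'_u\sigma_v\sigma'_v}{n-c}\Bigr)=(1+o(1))\,e^{-\beta/2-\beta^2/4}\;\mathbb E\,e^{\beta R^2/(2(n-c))}.$$
Here $R/\sqrt n$ is asymptotically standard normal, and $\Pr[|R|\ge y]\le2e^{-y^2/(2n+4)}$ by Serfling's inequality [16]. So $\mathbb E\mathcal L^2\to\exp(\sum_{i\ge3}\beta^i/(2i))$.

This limit equals $\mathbb EW^2$, where
$$W=\prod_{i\ge3}(1+\alpha^i)^{Z_i}e^{-(c\alpha)^i/(2i)}$$
and the $Z_i$ are independent Poisson variables with means $c^i/(2i)$. Expanding the square and using (1) gives $\mathbb E(\mathcal L-\Pi)^2\to\mathbb E(W-\Pi(Z))^2$. Polynomials are dense in $L^2$ of the $Z_i$, so this can be made arbitrarily small.

(b) Now let $\beta=c\alpha$. Up to $O(n^{-2})$ in the edge probabilities, $G=G'\cup J_0$ and $G^{(k)}=G'\cup J$. Here $G'$ is $G(n,(1-\alpha)p)$, $J_0$ is $G(n,\beta/n)$, and $J$ has edge probability $k\beta/n$ inside clusters and 0 between them. The reduction above applies equally to $J_0$ and the function $g\mapsto\mathbb E\varphi(G'\cup g)$. So it suffices to approximate the likelihood ratio $\mathcal L$ of $J$ with respect to $J_0$.

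At a graph with $m$ edges and $q$ components,
$$\mathcal L=k^{m+q-n}\,\frac{P_1}{P_0}\,\frac{(1-k\beta/n)^{k\binom{n/k}{2}-m}}{(1-\beta/n)^{\binom n2-m}} .$$
Here $P_1$ is the probability that a uniform $k$-colouring of the components gives each colour $n/k$ nodes, and $P_0$ is the same probability for a uniform colouring of the nodes.

The graph $J_0$ is subcritical. Whp its components have $O(\log n)$ nodes and at most one cycle, linearly many are single nodes, and their squared sizes sum to $(1+o(1))n/(1-\beta)$. The local central limit theorem then gives $P_1/P_0\to(1-\beta)^{(k-1)/2}$. Since $m/n\to\beta/2$, the last fraction tends to $e^{(k-1)(\beta/2+\beta^2/4)}$. Finally, $m+q-n$ is whp the number of cycles.

Hence $\mathcal L$ converges in law, jointly with the cycle counts, to
$$W=\prod_{i\ge3}k^{Z_i}e^{-(k-1)\beta^i/(2i)},$$
where $Z_i$ now has mean $\beta^i/(2i)$. As $\mathbb EW=1$, the ratios $\mathcal L$ are uniformly integrable. So $\mathbb E|\mathcal L-\Pi|\to\mathbb E|W-\Pi(Z)|$, which can be made arbitrarily small. ∎

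### 5.2 Comparison of GSPI Feature Vectors

**Theorem 3.** *Fix $c>1$, $0<\alpha<1$ and $1\le k<k'$, and put $\lambda_k=c^4(1+(k-1)\alpha^4)/8$. Then*
$$\liminf_{n}\,d_{\rm TV}\bigl(v_{\rm gsp}(G^{(k)}),v_{\rm gsp}(G^{(k')})\bigr)\ge1-e^{-(\sqrt{\lambda_{k'}}-\sqrt{\lambda_k})^2/2},$$
*and a threshold on $n_{2,2}$ achieves this bound.*

**Remark.** Let $c\alpha<1$. By Theorem 2, the SP kernel has limiting accuracy $1/2$ for any two fixed numbers of clusters. The GSP kernel does strictly better, and for fixed $k$ its limiting accuracy tends to 1 as $k'\to\infty$.

*Proof.* Whp the 4-cycles are disjoint and have no chords, so $n_{2,2}=2X_4$. By (1), $X_4$ is asymptotically Poisson with mean $\lambda_k$ or $\lambda_{k'}$. The best test between two Poisson laws is a threshold. Their total variation distance is at least one minus their Hellinger affinity, which is the stated bound. ∎

### 5.3 Distances in a One-Cluster Graph

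Let $c_*<1$ solve $c_*e^{-c_*}=ce^{-c}$, and put
$$d_0=\lfloor\log_cn\rfloor,\qquad d_1=\lfloor\log_c(n/\log^{10}n)\rfloor,\qquad w_j=\min\{c^{\,j-d_0},c_*^{\,j-d_0}\}.$$
Let $\tau(u)$ be the first $i$ with $|S_i(u)|\ge\log^6n$, or $\infty$ if there is none. The following estimates are of a standard kind; compare [14].

**Lemma 1.** *For $2\le y\le e^{\sqrt{\log n}}$ and $j\le\log^2n$,*
$$\Pr[\,1\le|S_i(u)|<y\text{ for all }i\le j\,]\le y^{O(1)}c_*^{\,j}.\tag{2}$$
*There is $\Lambda_0$ such that, with probability $1-n^{-\omega(1)}$, the following hold for all $u,v$. We then call $G$ typical.*

1. *Finite distances are at most $\log^{3/2}n$. The nodes with $\tau<\infty$ form one component, the other components have at most $\Lambda_0$ nodes, and at least $e^{-c}n/2$ nodes are isolated.*
2. *$d(u,v)\le\tau(u)+\tau(v)+d_0$.*
3. *$|B_i(u)|\le\Lambda_0c^i$. If $\tau(u)<\infty$, then $|B_{\tau(u)+i}(u)|\le\Lamb da_0c^i$ for $i\ge0$, and $|S_{\tau(u)+i}(u)|\ge c^i$ for $0\le i\le d_1$.*
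4. *$|B_i(u)|\,|B_j(v)|\le\Lambda_0n$ whenever $i+j<d(u,v)$.*

*Moreover, $\mathbb En_j\le\Lambda n^2w_j+n^{-\omega(1)}$ for all $j$. All of this also holds for $G(n',p)$ with $n-\Lambda\le n'\le n$.*

*Proof.* Given the earlier levels of a breadth-first search, $|S_{i+1}|$ is binomial with parameters $n-|B_i|$ and $1-(1-p)^{|S_i|}$. So each sequence of level sizes in (2) has $1+o(1)$ times its probability in a Poisson$(c)$ branching process.

Let $f_j$ be the $j$th iterate of $f(z)=e^{c(z-1)}$. For the branching process, the probability in (2) is at most $4(f_j(1-1/y)-f_j(0))$. As $f'(1)>1$, it takes $O(\log y)$ iterations to move $1-1/y$ a constant distance from 1. After that, both orbits approach the fixed point $c_*/c$ at rate $f'(c_*/c)=c_*$. This proves (2).

Each of the following fails with probability $n^{-\omega(1)}$.

- Degrees are at most $\log n$, and there are $e^{-c}n/2$ isolated nodes.
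- Every search dies or reaches level size $\log^6n$ within $\frac14\log^{3/2}n$ steps, by (2).
- In the next $d_1$ steps, the levels grow by factors $c(1+O(\log^{-2}n))$, by Chernoff's bound.
- If $|S_i(u)||S_j(v)|\ge n\log^2n$, then $d(u,v)\le i+j+1$. Indeed, if the two balls are disjoint, the pairs between their last levels are still unexposed.

The last two facts give item 2. Items 1, 3 and 4 follow by summing over levels, using the degree bound at level $\tau(u)$ and when $i+j=d(u,v)-1$.

Counting paths gives $\mathbb En_j\le nc^j$, which suffices for $j\le d_0+2$. Let $G$ be typical and $d(u,v)=j>d_0+2$. By item 2 there are $i<\tau(u)$ and $i'<\tau(v)$ with $i+i'=j-d_0-2$. The balls $B_i(u)$ and $B_{i'}(v)$ are disjoint and have no empty level. Apply (2) to the first ball, then to the second in the graph with the first deleted, and sum over $i$. ∎

Call $(a,b)$ *useful* for $(u,v)$ if $d(u,a)+d(b,v)<d(u,v)$. This forces $a\ne b$. Adding edges or new paths between the nodes of a set can change $d(u,v)$ only if the set contains a useful pair. Put $t=\lceil\log^{2/3}n\rceil$, so that $t^{O(t)}=n^{o(1)}$.

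**Lemma 2.** *Place a graph $A$ with $q\le2t$ nodes at random.*

1. *Given a typical $G$ and any $u,v$, a uniform pair is useful for $(u,v)$ with probability at most $\Lambda/n$.*
2. *The expected number of pairs whose distance is changed by $A$, and equals $j<\infty$ before or after the change, is at most $(4q)^q\Lambda nw_j+n^{-\omega(1)}$.*
3. *If $A$ is a disjoint union of two graphs, the expected number of connected pairs in $G\cup A$ all of whose shortest paths use edges of both is at most $n^{o(1)}$.*

*Proof.* There are $\sum_i|S_i(u)||B_{d(u,v)-i-1}(v)|\le\Lambda n$ useful pairs. This proves item 1, and item 2 for the distance before the change.

For each connected pair of $G\cup A$, take its lexicographically first shortest path. The edges it shares with $A$ form a union $P$ of disjoint paths, and it is also the first shortest path in $G\cup P$. There are at most $q^q$ choices of $P\subseteq A$.

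Suppose that $P$ has $m$ edges and $f$ components. Given the placement, $G\cup P$ has the law of $G$ conditioned to contain $P$. At most $(2j)^f$ placements of $P$ lie in a given path of length $j$. So the expected number of pairs with this $P$ and new distance $j$ is at most
$$\frac{p^{-m}(2j)^f}{(n)_{m+f}}\,\mathbb En_j\le2\Bigl(\frac{2j}{n}\Bigr)^f\,\mathbb En_j .$$
We have $f\ge1$ in item 2 and $f\ge2$ in item 3. Now use Lemma 1. ∎

### 5.4 Smoothness of the SPI Feature Vector

Let $D=\lceil\log^2n\rceil$. Define $\iota(d)\in\mathbb Z^D$ by $\iota(d)_j=\mathbf 1[j\le d<\infty]$, and put
$$\mathbf m=\sum_{\{u,v\}}\iota(d(u,v)).$$
Whp the finite distances of $G$ and $G\cup F$ are below $D$, and then $\mathbf m$ determines $v_{\rm sp}$. So it is enough to prove Theorem 1 for $\mathbf m$. Let $\ell$ be the number of nodes of $F$.

Put $h_1=\lceil2\gamma\log n/\log(1/c_*)\rceil$, where the constant $\gamma\in(0,1/20]$ is so small that $(ce^{-c}/2)^{2h_1}\ge n^{-1/10}$ for large $n$. Let $d_2$ be the first $j>d_0$ with $w_j\le n^{-1-\gamma}$. For a sufficiently large $\Lambda_*$, define
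$$\varepsilon_j=\frac{\Lambda_*}{n\,w_j^{3/4}}\quad(j\le d_2),\qquad\varepsilon_j=1\quad(j>d_2),\qquad\|z\|=\min\Bigl\{1,\sum_j\varepsilon_j|z_j|\Bigr\}.$$
Then $\|\cdot\|$ is subadditive, and $\varepsilon_j\le n^{-1/5}$ for $j\le d_2$.

**Lemma 3.** *For every set $\mathcal A\subseteq\{0,\dots,n^2\}^D$ there is $\Psi:\mathbb Z^D\to[-2,2]$ with $|\Psi(z)-\Psi(z')|\le\Lambda\|z-z'\|$ such that, uniformly in $\mathcal A$,*
$$\mathbb E\Psi(\mathbf m(H))=\Pr[\mathbf m(H)\in\mathcal A]+o(1)\qquad\text{for }H=G\text{ and for }H=G\cup F.$$

The proof bounds the characteristic function of $\mathbf m$ by decoupling, a device used in local limit theorems for subgraph counts [5, 15]. Using smoothness to pass to total variation is also a known idea; see [13]. We first construct the random variables to be decoupled.

Split $V$ into fixed halves $V_0$ and $V_1$. By symmetry we may assume that $F$ lies in $V_0$. A *free leaf* is a node of $V_1$ whose only neighbour is in $V_0$. Let $s$ be an even integer with $s\sim C\log\log n$, for a large constant $C$.

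For $h\in\{0,h_1\}$, an *$h$-switch* is a component of $H[V_1]$ consisting of

- a path $z_0,z_1,\dots,z_s$;
- a pendant path with $h+1$ edges at $z_0$ and one with $h$ edges at $z_1$;
- a *mobile* node attached to the end of the first pendant path (state 0) or the second (state 1).

It must have exactly two edges to $V_0$, namely $z_0x$ and $z_sx'$ for some nodes $x,x'$.

Let $\tilde d$ be the distance in $H$ with this switch deleted. A node $v\in V_0$ has *type* $(a,b)$ for the switch if $\tilde d(x,v)=a$ and $\tilde d(x',v)=b$. Its distance from the mobile node is
$$h+3+\min\{a,b+s\}\ \text{ in state 0},\qquad h+3+\min\{a,b+s-2\}\ \text{ in state 1}.\tag{3}$$
We call $v$ *neutral* if $a\le b+s-2$, so that the two distances agree. We use two families of types:

- *short types*, with $a=d_1$ and $\frac12\sqrt{\log n}\le b\le d_1-s$;
- *long types*, with $a\ge d_1$, $b=a-s+1$ and $c_*^{\,a-d_1}\ge n^{-1+\gamma/2}$.

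For all these types, $nw_b$ exceeds every fixed power of $\log n$.

**Lemma 4.** *Whp, for each $h\in\{0,h_1\}$ and each short or long type $(a,b)$, there are $g$ disjoint groups of $\lceil\log^5n\rceil$ $h$-switches with the following property. Each switch has at least $nw_b/\Lambda$ nodes of type $(a,b)$ that are neutral for the other switches of its group. Here $g\ge n/\Lambda$ if $h=0$, and $g\ge n^{3/4}$ if $h=h_1$.*

*Proof. Step 1: many nodes at prescribed distances.* Work in a typical $G^-=G(n',p)$ with $n-\Lambda\le n'\le n$. The giant component has linear size. So by (2) and Markov's inequality, whp $\kappa n$ nodes have $\tau\le s_1$, where $s_1=O(\log\log n)$ does not depend on $C$. Likewise, whp at most $n\Lambda c_*^{s/2}$ nodes have $s/2<\tau<\infty$, with $\Lambda$ independent of $C$.

Fix $s_1\le b\le d_1$. By Lemma 1(3), at least $n^2c^b/\Lambda_1$ triples $(v,x,x')$ satisfy $\tau(v)\le s_1$, $d(x,v)=d_1$ and $d(x',v)=b$. Each pair $(x,x')$ lies in at most $\Lambda_0c^b$ triples. Hence, for large $C$, at most $n^2c^b/(2\Lambda_1)$ of them have $\tau(x)>s/2$. It follows that at least $n^2/\Lambda_2$ pairs $(x,x')$ satisfy
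$$\tau(x)\le s/2,\qquad|S_{d_1}(x)\cap S_b(x')|\ge c^b/\Lambda_2,\tag{4}$$
where $\Lambda_2=4\Lambda_0\Lambda_1$ does not depend on $C$.

For long types we use a theorem of Ding, Lubetzky and Peres [4]. They construct a random core, whp with at most $n$ nodes, and attach an independent Poisson$(c_*)$ Galton–Watson tree to each core node. Every property that holds whp in this model holds whp for the giant component of $G(n,c/n)$. This applies to $G^-$, whose law is within $o(1)$ of $G(n',c/n')$.

Such a tree has height at least $i$ with probability between $\kappa c_*^i$ and $c_*^i$, and its size has an exponential tail. Markov's inequality, Chernoff's bound and a union bound give the following whp.

- All trees have at most $\log^2n$ nodes, and for each $i$ at most $nc_*^i\log^3n$ have height at least $i$.
- Let $P$ be the set of core nodes at any two given distances from any two given core nodes. If $|P|c_*^i\ge\log^2n$, then at least $\kappa|P|c_*^i$ trees rooted in $P$ have height at least $i$.

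Let $(x,x')$ satisfy (4) with $b=d_1-s+1$, so that the intersection has at least $n/\Lambda$ nodes. Ignore the trees containing $x$ and $x'$. For some $i$, at least $n/\Lambda$ trees meet the intersection at depth $i$. Their roots lie in one set $P$, and the first property gives $c_*^i\ge1/\Lambda$. The second property, at height $i+a-d_1$, now gives
$$|S_a(x)\cap S_{a-s+1}(x')|\ge nc_*^{\,a-d_1}/\Lambda$$
for every long type.

Thus for every short or long type, at least $n^2/\Lambda_2$ pairs $(x,x')$ have $\tau(x)\le s/2$ and at least $nw_b/\Lambda$ *targets*, meaning nodes of $S_a(x)\cap S_b(x')$.

*Step 2: neutrality.* Let $L=\lceil\Lambda_2\log^6n\rceil$. Choose $2L+\ell$ independent uniform *marks* in $G^-$, attach $L$ switches at marks $(x_i,x_i')$, and put $F$ on the remaining marks. Distances and balls without a tilde still refer to $G^-$. Whp, for every type, at least $\lceil\log^5n\rceil$ of the pairs are as in Step 1.

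Discard the nodes $v$ with $\tau(v)<\infty$ that have a mark at distance less than $\tau(v)$. Their expected number is at most $\Lambda$, so whp only $\Lambda$ nodes are lost.

Condition on $G^-$ and one pair $(x_i,x_i')$, and let $v$ be a target of this pair. By Lemma 2(1), the other switches and $F$ change its distances from $x_i,x_i'$ with probability at most $\Lambda/n$.

Put $R=d_0-s/2+2$ and let $i'\ne i$. By Lemma 1(3), except with probability $O(L\Lambda_0c^{-s/2})$, the mark $x'_{i'}$ lies outside $B_{\tau(v)+R}(v)$ and outside $B_R(y)$ for every mark $y$ not belonging to switch $i'$. If this holds, $v$ was not discarded, and $\tau(x_{i'})\le s/2$, then
$$\tilde d(x'_{i'},v)+s-2>\tau(v)+d_0+s/2\ge d(x_{i'},v)\ge\tilde d(x_{i'},v).$$
So $v$ is neutral for switch $i'$.

For large $C$, the sum of these failure probabilities is $o(1/(LD))$. By Markov's inequality and a union bound over switches and types, whp each pair as in Step 1 keeps half of its targets.

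*Step 3: many groups.* Let $X$ count the $h$-switches of $H$. Each has $q=s+2h+3$ nodes. Distinct switches are disjoint, and direct counting gives
$$\mathbb EX=\Theta\bigl(n(ce^{-c}/2)^q\bigr),\qquad\mathbb E(X)_i=\bigl(1+O(i^2q^2/n)\bigr)(\mathbb EX)^i\quad(i\le L).$$
By Chebyshev's inequality, whp $X\ge\mathbb EX/2$ and $(X)_L\ge\mathbb E(X)_L/2$.

Given that $L$ specified node sets carry switches, the rest of $G$ is $G(n-Lq,p)$, and the attachment nodes are independent and uniform in $V_0$. After a random relabelling, and up to an event of probability $o(1)$, this is the setting of Step 2, with $V_0$ a uniform set of its size containing the marks. Whp $V_0$ contains a third of each remaining target set.

Hence the expected number of $L$-tuples of switches that lack a suitable group for some type is $o(\mathbb E(X)_L)$. So whp at least half of the tuples contain such groups. Averaging over partitions of the switches into tuples gives $\frac12\lfloor X/L\rfloor$ disjoint ones. ∎

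*Proof of Lemma 3. Step 1: the characteristic function.* Let $\mathcal E$ be the event that the conclusion of Lemma 4 holds and there are at least $\kappa n$ free leaves. It holds whp. Condition on all of $H$ except the states $\zeta_i$ of the switches and the neighbours $v_j$ of the free leaves. This determines $\mathcal E$, which we assume. The $\zeta_i$ are fair bits, the $v_j$ are uniform in $V_0$, and all are independent.

Moving a leaf changes no distance between other nodes. So for $\theta\in(\mathbb R/\mathbb Z)^D$,
$$\theta\cdot\mathbf m=\phi_1(\zeta)+\phi_2(v)+\sum_i\zeta_i\sum_ja_i(v_j)$$
for some functions $\phi_1,\phi_2,a_i$. By (3), $a_i$ vanishes on neutral nodes. On nodes of type $(a,b)$ it equals $-\vartheta$, where
$$\vartheta=\theta_{b+s+h+4}+\theta_{b+s+h+3}\ \ \text{(short type)},\qquad\vartheta=\theta_{a+h+4}\ \ \text{(long type)}.$$

Let $(v'_j)$ be an independent copy of $(v_j)$, and put $Y_i=\sum_j(a_i(v_j)-a_i(v_j'))$. Cauchy–Schwarz in $\zeta$ gives
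$$\bigl|\mathbb Ee^{2\pi\mathrm i\,\theta\cdot\mathbf m}\bigr|^2\le\mathbb E\prod_i|\cos\pi Y_i|\le\mathbb E\exp\Bigl(-2\sum_i\langle Y_i\rangle^2\Bigr).\tag{5}$$

Fix a type, a group from Lemma 4, and the $v'_j$. Replace the number of the $v_j$ by a Poisson variable with that mean. Conditioning back multiplies probabilities by at most $3\sqrt n$. Lemma 4 gives a node set for each switch of the group, and these sets are disjoint. Condition on the leaves outside them. Within the group we then have $Y_i=b_i-\vartheta Z_i$, with constants $b_i$ and independent Poisson variables $Z_i$ of mean at least $\mu=nw_b/\Lambda\ge1$.

Put $\eta=\frac14\min\{\sqrt\mu\langle\vartheta\rangle,\frac12\}$ and $q=\lfloor\min\{\sqrt\mu,1/(2\langle\vartheta\rangle)\}\rfloor$. Then $\langle q\vartheta\rangle\ge2\eta$. So the set $\{z:\langle b_i-\vartheta z\rangle<\eta\}$ is disjoint from its translate by $q$. By unimodality,
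$$d_{\rm TV}(Z_i,Z_i+q)\le q\max_z\Pr[Z_i=z]\le\tfrac12 .$$
Therefore $\Pr[\langle Y_i\rangle<\eta]\le3/4$, independently within the group.

Except with probability $n^2(3/4)^{\log^5n}$, every group thus has a switch with $\langle Y_i\rangle\ge\eta$. The right side of (5) is at most $n^2(3/4)^{\log^5n}+e^{-2g\eta^2}$.

Let $f(z)=\Pr[\mathbf m=z,\ \mathcal E]$, and suppose that $|\hat f(\theta)|>e^{-\log^4n}$. Then $g\mu\langle\vartheta\rangle^2\le\log^5n$ for every type and both values of $h$. This has three consequences.

- Long types with $h=0$ give $\langle\theta_j\rangle\le\Lambda/(n\sqrt{w_j})$ for $j\ge d_1+4$ with $w_j\ge n^{-9/10}$.
- Short types with $h=0$ give the same bound for $\langle\theta_j+\theta_{j-1}\rangle$ when $\sqrt{\log n}<j\le d_1+4$. Summing downwards from $d_1+4$ gives it for $\langle\theta_j\rangle$.
- Long types with $h=h_1$ give $\langle\theta_j\rangle\le n^{-1/3}$ for $d_0<j\le d_2$ with $w_j<n^{-9/10}$.

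For large $\Lambda_*$ all these bounds are at most $\varepsilon_j$. Hence
$$|\hat f(\theta)|\le e^{-\log^4n}\quad\text{unless }\langle\theta_j\rangle\le\varepsilon_j\text{ for all }\sqrt{\log n}<j\le d_2.\tag{6}$$

*Step 2: the first coordinates.* For $j\le\sqrt{\log n}$, join $j+1$ random isolated nodes of $G$ into a path. The resulting graph has density
$$\frac{2N\,((1-p)/p)^j}{(I+j+1)_{j+1}}$$
with respect to $G$, where $N$ counts path components of length $j$ and $I$ counts isolated nodes. Both counts have mean $n^{1-o(1)}$ and variance at most $\Lambda$ times the mean. At the means the density is $1+O(\Lambda/n)$. So the operation changes the law by at most $n^{-1/2+o(1)}$.

The path meets a random copy of $F$ with probability at most $\Lambda/n$. Otherwise it adds $\sum_{i\le j}(j+1-i)\iota(i)$ to $\mathbf m(H)$. The third difference of this vector in $j$ is the unit vector $e_j$. Thus
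$$d_{\rm TV}(\mathbf m(H),\mathbf m(H)+e_j)\le n^{-1/2+o(1)}\qquad(j\le\sqrt{\log n}).\tag{7}$$

*Step 3: convolution.* Define $K(z)=\prod_jK_j(z_j)$ as follows. For $j\le\sqrt{\log n}$, let $K_j$ be the uniform distribution on $\{1,\dots,\lceil1/\varepsilon_j\rceil\}$. For $j>d_2$, let it be the point mass at 0. For the other $j$, let
$$\hat K_j=\frac1{2D\varepsilon_j}\,\mathbf 1_{[-D\varepsilon_j,D\varepsilon_j]}*\mathbf 1_{[-(D+1)\varepsilon_j,(D+1)\varepsilon_j]} .$$
This is the de la Vallée Poussin kernel. Its transform lies in $[0,1]$ and equals 1 on $[-\varepsilon_j,\varepsilon_j]$. Cauchy–Schwarz and Parseval give
$$\|K_j\|_1\le\sqrt{1+1/D},\qquad\|K_j(\cdot+1)-K_j\|_1=O(D\varepsilon_j),$$
and these bounds are immediate for the other factors. So $\Psi(z)=\sum_{y\in\mathcal A}K(y-z)$ has the required size and Lipschitz constant.

The quantity $\mathbb E\Psi(\mathbf m)$ is the mass of $\mathcal A$ after the law of $\mathbf m$ is convolved with $K$. By (6), the de la Vallée Poussin factors change $f$ by at most $e^{-\log^4n}$ at each point, while $|\mathcal A|\le e^{O(\log^3n)}$. The complement of $\mathcal E$ contributes $o(1)$. By (7), the uniform factors, of width $n^{1/4+o(1)}$, change the law by $o(1)$. ∎

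### 5.5 Hiding a Planted Subgraph

Write $\xi_G(A)=\mathbf m(G\cup A)-\mathbf m(G)$. Call a nonnegative random variable *negligible* if its mean is at most $n^{-\kappa}$. This property survives conditioning on an event of probability $n^{-o(1)}$.

**Lemma 5.** *Let $A$ and $B$ have at most $t$ nodes each and be placed at random independently. Then*
$$\mathbb E\|\xi_G(A\cup B)-\xi_G(A)-\xi_G(B)\|\le n^{-\gamma+o(1)}.$$
*If $A$ is a tree, then also $d_{\rm TV}(G,G\cup A)\le n^{-1/2+o(1)}$.*

*Proof.* The copies are disjoint except with probability $t^2/n$. By Lemma 2(2), except with probability $n^{-\gamma+o(1)}$, all three vectors vanish in the coordinates $j>d_2$.

A pair contributes to the difference only if both $A$ and $B$ shorten its distance, or if all its shortest paths in $G\cup A\cup B$ use both. By Lemma 2(1) and 2(3), the expected number of such pairs is $n^{o(1)}$. Each contributes at most $2Dn^{-1/5}$ through the coordinates $j\le d_2$.

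Now let $A$ be a tree and $A'$ an independent copy. The second moment of the density of $G\cup A$ is $\mathbb Ep^{-|E(A)\cap E(A')|}$. A nonempty set of $m$ edges of $A$ spans $q\ge m+1$ nodes, and it lies in $A'$ with probability at most $(t/(n-t))^q$. Summing over at most $2^t$ edge sets bounds the second moment by $1+n^{-1+o(1)}$. ∎

Let $M=\lceil n^{\gamma/3}\rceil$. Choose $T_1,\dots,T_M$ independently and uniformly among the isomorphism types of trees with at most $t$ nodes, including the one-node tree, and place them at random. Put $\Sigma_G=\sum_i\xi_G(T_i)$. For $\Psi$ as in Lemma 3, define
$$\nu_G(X)=\sup_z\bigl|\mathbb E_T\Psi(z+X+\Sigma_G)-\mathbb E_T\Psi(z+\Sigma_G)\bigr|,$$
where $\mathbb E_T$ averages over the trees only. The function $\nu_G$ is even and subadditive, and $\nu_G(X)\le\min\{4,\Lambda\|X\|\}$.

Put $r=\lceil\log^{1/4}n\rceil$. The *profile* with base nodes $b_1,\dots,b_q$ and integer offsets $r_1,\dots,r_q$ is
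$$\sum_{v\in V}\iota\bigl(\min_i\,(r_i+d(b_i,v))\bigr).$$

**Lemma 6.**

1. *If a tree $T$ with at most $t$ nodes is placed at random, then $\nu_G(\xi_G(T))$ is negligible. This remains true if specified nodes of $T$ are placed at random isolated nodes.*
2. *If a graph $A$ with at most $t$ nodes is placed at random, then $\sup_X|\nu_{G\cup A}(X)-\nu_G(X)|$ is negligible.*
3. *A profile $X$ with at most $\ell$ independent uniform base nodes and given offsets in $[0,2r]$ satisfies $\mathbb E\nu_G(X)\le e^{-\kappa\log^{1/3}n}$.*

*Proof.* (1) We use the entropy argument for random walks of Kaimanovich and Vershik [9]. Fix $G$, and let $U_i$ be the sum of $i$ independent copies of $\xi=\xi_G(T_1)$. The entropy increment from $U_{i-1}$ to $U_i$ equals the mutual information between $U_1$ and $U_i$, which decreases in $i$. The entropy of $U_{M+1}$ is $O(D\log n)$, so the last increment is at most $\Lambda/M$. Pinsker's inequality gives
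$$\sum_x\Pr[\xi=x]\;d_{\rm TV}(x+U_M,U_{M+1})\le\Lambda/\sqrt M .$$
Each tree type has probability $n^{-o(1)}$, and the one-node tree gives $x=0$. By the triangle inequality, $\nu_G(\xi_G(T))$ has mean at most $n^{o(1)}/\sqrt M$. For typical $G$, using isolated nodes multiplies the density of the placement by at most $e^{O(t)}=n^{o(1)}$.

(2) The supremum is at most $\Lambda\,\mathbb E_T\|\Sigma_{G\cup A}-\Sigma_G\|$. By Lemma 5, this has mean at most $Mn^{-\gamma+o(1)}$.

(3) Call the base nodes and their neighbours *inner*, and let $A$ consist of the inner nodes and all edges at them. Except with probability $e^{-\kappa\log^{1/3}n}$, the base nodes are more than $3r$ apart, and $A$ is a forest with at most $\log^{1/3}n$ nodes and one tree for each base node.

Condition on the rooted isomorphism type of such a forest. Then $G=G_0\cup A$, where $A$ is placed at random and $G_0$ is $G(n,p)$ conditioned on the inner nodes being isolated. This last event has probability $n^{-o(1)}$.

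Give each node $y\in S_2(b_i)$ the offset $r_y=r_i+2$. Since the base nodes are far apart, every node $v$ that is not inner satisfies
$$\min_i\,(r_i+d_G(b_i,v))=\min_y\,(r_y+d_{G_0}(y,v)).$$

Using further random isolated nodes of $G_0$, form a tree $T$ by joining a new centre to each $y$ by a path of length $r_y-1$. Let $T^+$ be $T$ with one more leaf at the centre. Both trees have at most $t$ nodes. The vector $\xi_{G_0}(T^+)-\xi_{G_0}(T)$ records the distances from this leaf. It therefore equals $X$, up to $O(t)$ terms $\pm\iota(d)$ with $d\le t$. By item 1, $\nu_{G_0}(X)$ is negligible outside the exceptional event. By item 2, so is $\nu_G(X)$. ∎

*Proof of Theorem 1.* By Lemma 3, it suffices to show that $\mathbb E\Psi(\mathbf m(G\cup F))-\mathbb E\Psi(\mathbf m(G))\to0$.

*Step 1: reduction to $\nu_G$.* By Lemma 5, each graph $G_i=G\cup T_1\cup\dots\cup T_i$ is within $Mn^{-1/2+o(1)}$ of $G$ in total variation. So we may replace $G$ by $G_M$ in both expectations. The differences
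$$\mathbf m(G_M)-\mathbf m(G)-\Sigma_G,\qquad\mathbf m(G_M\cup F)-\mathbf m(G)-\Sigma_G-\xi_G(F)$$
telescope into $O(M^2)$ terms of the form in Lemma 5, with base graphs $G$ or $G_i$. Their expected norms are at most $M^2n^{-\gamma+o(1)}$. It is therefore enough to prove that
$$\nu_G(\xi_G(F))\to0\quad\text{in probability.}\tag{8}$$
By Lemma 5 and subadditivity, we may assume that $F$ is connected.

*Step 2: replacing $F$ by paths.* Let $a_1,\dots,a_\ell$ be the nodes of $F$ and $\rho_{ij}$ their distances in $F$. We may treat these nodes as independent and uniform. Whp they are more than $3r$ apart in $G$. The distance in $G\cup F$ is then $d_F=\min_{i<j}\delta_{ij}$, where
$$\delta_{ij}(u,v)=\min\{d(u,v),\ d(u,a_i)+\rho_{ij}+d(a_j,v),\ d(u,a_j)+\rho_{ij}+d(a_i,v)\}.$$
Omitting the arguments $(u,v)$, put
$$Y_{ij}=\sum_{\{u,v\}}\bigl(\iota(\delta_{ij})-\iota(d)\bigr),\qquad Q=\iota(d_F)-\iota(d)-\sum_{i<j}\bigl(\iota(\delta_{ij})-\iota(d)\bigr).$$
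Then $\xi_G(F)=\sum_{i<j}Y_{ij}+\sum_{\{u,v\}}Q(u,v)$.

Join $a_i$ to $a_j$ by a path $P_{ij}$ of length $\rho_{ij}$ through random isolated nodes. The vector $\xi_G(P_{ij})$ is the sum of $Y_{ij}$, one profile based at $a_i,a_j$ for each internal node, and $O(1)$ terms $\iota(d)$ with $d\le\ell$. Lemma 6 gives $\nu_G(Y_{ij})\to0$ in probability.

By Lemma 2(2), applied to $F$ and to these paths, whp no pair that they change has a finite old or new distance above $d_2$. We assume this, and that $G$ is typical. Let $U=\bigcup_iB_r(a_i)$, so that $|U|=n^{o(1)}$.

*Step 3: pairs that meet $U$.* Their contribution is
$$\sum_{u\in U}\sum_{v\in V}Q(u,v)-\sum_{\{u,v\}\subseteq U}Q(u,v).$$
The second sum has norm at most $n^{-1/5+o(1)}$.

Let $u\in B_r(a_i)$. Since the nodes of $F$ are far apart,
$$d_F(u,v)=\min\Bigl\{d(u,v),\ \min_{j\ne i}\bigl(d(u,a_i)+\rho_{ij}+d(a_j,v)\bigr)\Bigr\},$$
and $\delta_{ij}(u,v)$ is given by the same formula with a single $j$. The sums over $v$ of $\iota(d)$, $\iota(d_F)$ and $\iota(\delta_{ij})$ are thus profiles. Their base nodes are among $u$ and $(a_j)_{j\ne i}$, and their offsets are at most $2r$.

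Given $G$, a node $u$ lies in $B_r(a_i)$ with probability at most $\Lambda_0c^r/n$, independently of the other $a_j$. Summing Lemma 6(3) over $u$ and over the possible offsets, the total expected value of $\nu_G$ on these profiles is at most
$$\Lambda c^re^{-\kappa\log^{1/3}n}=o(1).$$

The remaining terms are $\iota(\delta_{jj'})-\iota(d)$ with $i\notin\{j,j'\}$. By Lemma 2(1), the expected number of nonzero ones is $n^{o(1)}$, and each has norm at most $Dn^{-1/5}$.

*Step 4: pairs that avoid $U$.* By (2), whp every small component containing some $a_i$ lies in $U$. So only pairs with $d(u,v)<\infty$ can contribute.

If at most one ordered pair $(a_i,a_j)$ is useful for $(u,v)$, then $Q(u,v)=0$. A pair stays useful when its first node is replaced by the node of $F$ nearest to $u$, or its second by the node nearest to $v$. Hence, if $Q(u,v)\ne0$, then after possibly exchanging $u$ and $v$ there are distinct $i,j,j'$ such that $(a_i,a_j)$ and $(a_i,a_{j'})$ are both useful. By Lemma 1(4), this happens with $d(u,a_i)>r$ with probability at most
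$$\ell^3\sum_{q>r}\frac{|S_q(u)|}{n}\Bigl(\frac{\Lambda_0}{|B_q(u)|}\Bigr)^2\le\frac\Lambda n\cdot\frac{\mathbf 1[S_r(u)\ne\emptyset]}{|B_r(u)|}.$$
By (2) with $y=e^{\kappa r}$ and $\kappa$ small, the last fraction has mean at most $2e^{-\kappa r}$. So the expected number of contributing pairs is at most $\Lambda ne^{-\kappa r}$.

Such a pair has $d_F<d\le d_2$ and $d_F\le\delta_{ij}\le d$. The weights $\varepsilon_j$ first decrease and then increase, so $\|Q\|\le\Lambda(\varepsilon_d+\varepsilon_{d_F})$. Together with Lemma 2(2), this bounds the expected total norm by
$$\Lambda\sum_{j\le d_2}n\min\{w_j,e^{-\kappa r}\}\,\varepsilon_j\le\Lambda e^{-\kappa r/4}.$$
This tends to 0 faster than any negative power of $\log n$. Since $\nu_G\le\Lambda\|\cdot\|$, we obtain (8), and the theorem follows. ∎

## 6 Conclusions and Future Work

We have shown that at every fixed average degree $c>1$, the exact SPI feature vector asymptotically carries no information about a fixed planted subgraph. As a result, the SP kernel cannot detect two clusters when $c\alpha^2<1$, or any fixed number of clusters when $c\alpha<1$. The GSP kernel beats guessing in both cases. In these ranges no base kernel, learning method or amount of training data can make up for omitting the path counts.

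The results are asymptotic, and the proof gives slow convergence. The experiments tabulated in [7] use $c=40$ and $\alpha\ge0.2$, which lies outside the ranges of Theorem 2, and we make no claim about the SP kernel there. We do not know whether Theorem 2 holds for all $k$ whenever $c\alpha^2<1$. It would also be interesting to find the exact limiting accuracy of the GSP kernel, for which Theorem 3 gives only a lower bound.
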